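\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Margin Maximization in Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large margins and compression are two standard explanations of generalization, and boosting appears to unite them. From $m$ examples labelled by a class of VC dimension $d$, it builds a vote with constant margin that is determined by only $O(d\log m)$ of them. This work shows that the two come into conflict when the margin is \emph{maximized}. For $m$ up to $2^{\Theta(d)}$, reconstructing a margin maximizing vote, or a single consistent member of the class, can require $\widetilde\Omega(\sqrt{dm})$ examples. This holds for every reconstruction map and any fixed amount of side information. The previous lower bound grew logarithmically with $m$. More generally, average margin $1-\varepsilon$ can require $\widetilde\Omega(d/\sqrt\varepsilon)$ examples. We also determine how ensemble size trades against compression: for $(d\log m)^2\le t\le\min\{m,2^{\Theta(d)}\}$, fitting the data from $t$ retained examples takes $\Theta(\log m/\log t)$ base classifiers in the worst case, however their outputs are combined.
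\end{abstract}

\section{Introduction}

Why a model that fits its training data also predicts well can be explained in several ways. One explanation is that the model classifies the data with a large \emph{margin}~\cite{SFBL}. Another is that it \emph{compresses} the data~\cite{LW}. Nikolaou, Reeve \& Brown~\cite{NRB} proposed that these are one phenomenon. They proved that a margin maximizer on noiseless data is a \emph{lossless maximal compressor}: its output carries the label and nothing else. That statement concerns the information in the model's output. Compression bounds on the generalization error depend on a different quantity, namely how much of the training set is needed to \emph{specify the model}. Can a margin maximizer always be chosen to compress in this sense too?

We prove that it cannot. A vote with margin $1/2$ can be specified by $O(d\log m)$ examples, but a vote with average margin $1-\varepsilon$ can require about $d/\sqrt\varepsilon$, and a margin maximizer about $\sqrt{dm}$ (Theorem~\ref{thm:margin}). In particular, there is no general \emph{proper} compression scheme, one whose output lies in the class, of size polynomial in $d$ and $\log m$. We then show that boosting owes its compression to the size of its ensemble. The number of base classifiers needed with $t$ retained examples is $\Theta(\log m/\log t)$, and majority votes attain this bound (Theorem~\ref{thm:voters}). Both results rest on one construction: a dataset of $\widetilde O(k^2)$ examples, for a class of VC dimension $O(\log k)$, in which any $k$ examples leave the only consistent classifier hidden (Theorem~\ref{thm:sieve}).

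Sample compression goes back to Littlestone \& Warmuth~\cite{LW}, and the bound $O(d\log m)$ to Freund~\cite{Freund}. Moran \& Yehudayoff~\cite{MY} removed the dependence on $m$ at size $2^{O(d)}$. Cai et al.~\cite{Cai} reached $O(d^2\log^2d)$ using votes of exponentially many classifiers, and this has since been improved to $O(d^2)$ (see~\cite{HS}). For proper schemes, Chernikov~\cite{Che} proved an upper bound of $2^{O(d)}$. The closest work to ours is the matching lower bound of Hanneke \& Shaeiri~\cite{HS}. They force $k$ examples to be retained at VC dimension $O(\log k)$, using datasets of about $4^k$ examples. Their bound is thus logarithmic in $m$, and it leaves open that proper schemes compress as well as boosting does. We build directly on their recursion and reduce $4^k$ to $\widetilde O(k^2)$. Section~\ref{sec:construction} separates their ideas from ours. Our results do not settle the conjecture of Floyd \& Warmuth~\cite{FW} that size $O(d)$ suffices when the output is unrestricted.

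\section{Background}

\subsection{Binary classification}
A \emph{base class} $\Hc$ is a set of functions $h:\X\to\{-1,1\}$. Its \emph{VC dimension} is the largest number of points on which it realizes all sign patterns. A \emph{dataset} $\Sc$ is a finite sequence of examples $(x,y)\in\X\times\{-1,1\}$. It is \emph{realizable} if some $h\in\Hc$ is \emph{consistent} with it, i.e.\ labels all its examples correctly. Realizable datasets are noiseless in the sense of~\cite{NRB}. Logarithms are to base $2$, and $c,C$ denote positive absolute constants.

\subsection{Sample compression}
A \emph{$(t,B)$-message} from $\Sc$ is a sequence of at most $t$ examples of $\Sc$, repetitions allowed, together with a string of $B$ bits. A \emph{reconstruction map} assigns a model to every message. It may depend arbitrarily on $\Hc$, but it does not see $\Sc$. It is a \emph{$(t,B)$-scheme for size $m$} if every realizable dataset of at most $m$ examples has a $(t,B)$-message whose model is consistent with that dataset. The scheme is \emph{proper} if its models lie in $\Hc$. On $m$ i.i.d.\ examples, such a scheme certifies a generalization error of $O((t\log m+B)/m)$ with constant confidence~\cite{LW}.

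\subsection{Margin maximization}
A \emph{vote} is a finite convex combination $f=\sum_i\alpha_ih_i$ of members of $\Hc$. The \emph{margin} of $(x,y)$ is $yf(x)\in[-1,1]$. On a realizable dataset, a vote is a \emph{margin maximizer} if all margins equal $1$. A consistent member of $\Hc$ is the simplest example.

The following upper bounds are standard consequences of the arguments in~\cite{Freund,MY}. All proofs omitted from the main text are given in the Supplementary Material.

\begin{proposition}\label{prop:upper}
Let $\Hc$ have VC dimension at most $d$, where $d\ge1$, and let $m\ge2$. For realizable datasets of at most $m$ examples, and with no extra bits, one can reconstruct
\begin{enumerate}
\item[(i)] a member of $\Hc$ with average margin at least $1-\varepsilon$, for $0<\varepsilon\le1$, from $O((d/\varepsilon)\log(2/\varepsilon))$ examples;
\item[(ii)] a vote with all margins at least $1/2$ from $O(d\log m)$ examples;
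\item[(iii)] a consistent majority of $2s-1$ members of $\Hc$, for any integer $s\ge1$, from $O(d\,m^{1/s}(s+\log m))$ examples.
\end{enumerate}
\end{proposition}

\section{Sample compression \& margin maximization}

\subsection{A combinatorial view of datasets \& models}

We identify a negative example with the set of base classifiers that get it wrong. In our datasets, as in those of~\cite{HS}, every classifier but one errs exactly once.

\begin{definition}[Sieve]
A \emph{sieve} with $M$ \emph{slots} on a finite set $\Omega$ is a random list $(h^*;U_1,\dots,U_M)$. The \emph{target} $h^*$ lies in $\Omega$. The \emph{parts} $U_s$ are pairwise disjoint, possibly empty, and have union $\Omega\setminus\{h^*\}$. A list is \emph{possible} if it has positive probability. A \emph{column} is a union of some of the sets $\{h^*\},U_1,\dots,U_M$ of one possible list.
\end{definition}

The complement of a column is a column. The \emph{class of the sieve} has the columns as its feature space. It contains one classifier for each $h\in\Omega$, which labels a column $A$ by $+1$ if and only if $h\in A$. A list gives the dataset $((U_s,-1))_{s\le M}$, with which only $h^*$ is consistent. That all labels are negative is immaterial, since $(U_s,-1)$ can be replaced by $(\Omega\setminus U_s,+1)$.

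\begin{definition}[Privacy]
A sieve is \emph{$(k,\delta)$-private} if, for every fixed set $I$ of at most $k$ slots, every randomized rule that sees $(U_s)_{s\in I}$ outputs $h^*$ with probability at most $\delta$.
\end{definition}

\begin{theorem}\label{thm:sieve}
There is $C\ge1$ such that for every $k\ge2$ and every $\delta>0$ there is a $(k,\delta)$-private sieve with at most $Ck^2\log^5k$ slots whose class has VC dimension at most $C\log k$.
\end{theorem}

Neither bound depends on $\delta$. We can therefore make $\delta$ small enough for a union bound over all the choices that a compressor could make. Theorem~\ref{thm:sieve} is proved in Section~\ref{sec:construction}. We first derive its consequences.

\subsection{Large margins: Compression collapses}

\begin{theorem}\label{thm:margin}
There is $c>0$ with the following property. Let $d,B$ be positive integers, let $2^{-cd}\le\varepsilon\le c$, and let
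\[
t\le \frac{c\,d}{\sqrt\varepsilon\,\log^3(1/\varepsilon)}.
\]
Then there are a finite class of VC dimension at most $d$ and a random realizable dataset $\Sc$ of at most $d/\varepsilon$ examples such that, for every reconstruction map that outputs votes, the following holds with probability at least $0.99$: every $(t,B)$-message from $\Sc$ yields a vote whose average margin on $\Sc$ is less than $1-\varepsilon$.
\end{theorem}

The distribution of $\Sc$ does not depend on the reconstruction map, so shared randomness does not help. The conclusion applies to the minimum margin as well. Taking $\varepsilon=d/m$ gives the bound for margin maximizers.

\begin{corollary}\label{cor:proper}
Let $d/c\le m\le2^{cd}$. For every $B$ there is a class of VC dimension at most $d$ for which every $(t,B)$-scheme for size $m$ that reconstructs margin maximizers, and in particular every proper one, has
\[
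t>\frac{c\sqrt{dm}}{\log^3(m/d)}.
\]
\end{corollary}

Retaining everything costs $m$, and the scheme of~\cite{Che} has total size $2^{O(d)}$. For large $m$ and $d$, the worst-case total size $t+B$ of proper compression is therefore $\min\{m,2^d\}^{\Theta(1)}$.

The corollary limits what compression can explain. Every consistent base classifier has generalization error $O(d\log m/m)$ with constant confidence~\cite{BEHW}. On the classes above, the bound obtained from the size of a proper scheme is at best the square root of this, up to logarithmic factors.

\subsection{Small ensembles: Majority votes are optimal}

Let us now drop the margin requirement and limit the ensemble instead. A model \emph{uses $n$ base classifiers} if it has the form $x\mapsto g(h_1(x),\dots,h_n(x))$ with $h_i\in\Hc$. The combining rule $g:\{-1,1\}^n\to\{-1,1\}$ is arbitrary and may depend on the message. Let $n(d,m,t)$ be the least $n\ge1$ such that every class of VC dimension at most $d$ has a $(t,t)$-scheme for size $m$ whose models use $n$ base classifiers.

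\begin{theorem}\label{thm:voters}
There are $c,t_0>0$ such that, whenever $\max\{t_0,(d\log m)^2\}\le t\le\min\{m,2^{cd}\}$,
\[
\frac{\log m}{5\log t}<n(d,m,t)\le\frac{9\log m}{\log t}.
\]
The upper bound is attained by unweighted majority votes with no extra bits. The lower bound holds for any fixed number of extra bits.
\end{theorem}

For fixed $n$, this means that $m^{\Omega(1/n)}$ examples can be necessary at VC dimension $O(\log m)$. At the other extreme, taking $t$ near $2^{cd}$ and $\log m$ near $\sqrt t/d$ shows that a scheme of polynomial size for all $m$ must use $2^{\Omega(d)}$ base classifiers in the worst case. So exponentially large votes, as in~\cite{Cai}, cannot be avoided. This last consequence does not need short datasets, and our argument would also derive it from~\cite{HS}. Table~\ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\caption{Worst-case number of retained examples, in the parameter ranges stated above.}\label{tab:summary}
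\smallskip
\begin{tabular}{|l|c|c|}
\hline
Reconstructed model & Sufficient & Necessary\\ \hline\hline
Vote with all margins $\ge1/2$ & $O(d\log m)$ & $\Omega(d)$~\cite{FW}\\ \hline
Vote with average margin $\ge1-\varepsilon$ & $\widetilde O(d/\varepsilon)$ & $\widetilde\Omega(d/\sqrt\varepsilon)$\\ \hline
Margin maximizer & $m$ & $\widetilde\Omega(\sqrt{dm})$\\ \hline
Consistent, using $n$ base classifiers & $\widetilde O(d\,m^{2/n})$ & $m^{\Omega(1/n)}$\\ \hline
\end{tabular}
\end{table}

\section{Constructing Short Sieves}\label{sec:construction}

Hanneke \& Shaeiri~\cite{HS} raise privacy by one at a time. Each step appends a random word to the target and adds three comparison slots for every existing slot, which is why their datasets grow exponentially. We take from them the three-slot sieve of Lemma~\ref{lem:base}, the words and candidates below, and the counting argument of Lemma~\ref{lem:patterns}.

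We make three changes. First, we show that \emph{any} private sieve can perform the comparisons. Second, once a comparison tolerates the exposure of several of its parts, we pack the comparisons for all old slots into a few new slots along an expander. The number of slots then grows additively. Third, we apply the construction to its own output to obtain better comparisons.

\subsection{Setup}

For a sieve on $\Omega$, the \emph{pattern} of $h\in\Omega$ on columns $A_1,\dots,A_\ell$ is $(\mathbf 1\{h\in A_i\})_{i\le\ell}$. Let $p(\ell)$ be the largest fraction of $\{0,1\}^\ell$ realized on $\ell$ columns, which may repeat and may come from different lists. The function $p$ is non-increasing, and $p(\ell)<1$ implies that the VC dimension is less than $\ell$. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[Attainability]
A tuple $(k,M,K,\gamma)$ is \emph{attainable} if for every $\delta>0$ there is a $(k,\delta)$-private sieve with $M$ slots and $p(\ell)\le K2^{-\gamma\ell}$ for all $\ell\ge1$.
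\end{definition}

\begin{lemma}\label{lem:base}
$(1,3,K_0,1/2)$ is attainable for an absolute constant $K_0\ge1$.
\end{lemma}

One \emph{step} of the construction has five inputs:
\begin{itemize}
\item an \emph{old} sieve on $\Omega$ with $M$ slots;
\item a \emph{helper} sieve on $\Omega_0$ with $w$ slots;
\item a \emph{colouring} $\phi:\Omega_0\to2^\Omega$ under which the helper's target has each colour with positive probability;
\item an \emph{assignment} $\pi:[M]\times[w]\to[b]$;
\item an integer $Q\ge2$.
\end{itemize}

\noindent\textbf{Names \& words:} A \emph{name} is a pair $e=(s,\omega)\in[M]\times\Omega_0$. It \emph{rejects} $h\in\Omega$ if $h\in\phi(\omega)$. A set of names is \emph{admissible} if it is contained in some $\{(s,\omega_s):s\in[M]\}$ for which $\phi(\omega_1),\dots,\phi(\omega_M)$ are the parts of a possible old list. An admissible set has at most $M$ names, and at most one of them rejects a given $h$. Let $\Tc$ be the family of admissible sets. A \emph{word} is an element $z=(z_T)_{T\in\Tc}$ of $[Q]^\Tc$. The new sieve lives on $\Omega\times[Q]^\Tc$.

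\smallskip\noindent\textbf{Candidates:} For words $z\ne a$, the set
\[
N(z,a)=\bigcap\{T\in\Tc:z_T\ne a_T\}
\]
is admissible. If it contains a name that rejects $h$, this unique name is the \emph{candidate} of $(h,z)$ with respect to $a$.

\smallskip\noindent\textbf{The new list:} Draw an old list $(h^*;U_1,\dots,U_M)$. For each $s$ independently, draw a helper list $(\omega_s;W_{s,1},\dots,W_{s,w})$ conditioned on $\phi(\omega_s)=U_s$, and put $e_s=(s,\omega_s)$. Draw an independent uniform word $a$. The new target is $(h^*,a)$. With candidates taken with respect to $a$, define
\begin{align*}
U'_s&=\{(h,z): h\in U_s\text{ and }z_T=a_T\text{ for all }T\not\ni e_s\},\\
V_{s,i}&=\{(h,z): z\ne a\text{ and the candidate is }(s,\omega)\text{ for some }\omega\in W_{s,i}\},\\
D&=\{(h,z): z\ne a\text{ and there is no candidate}\}.
\end{align*}
The $M$ \emph{old slots} hold $U'_1,\dots,U'_M$. There are $b$ \emph{added slots}. Added slot $j$ holds the union of the $V_{s,i}$ with $\pi(s,i)=j$, and added slot $1$ also holds $D$.

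This is a sieve with $M+b$ slots. Indeed, a pair $(h,a)$ lies in no added slot, and it lies in $U'_s$ exactly when $h\in U_s$. For $z\ne a$, the pair $(h,z)$ lies in $U'_s$ exactly when its candidate is $e_s$. Any other candidate places it in exactly one $V_{s,i}$, and the absence of a candidate places it in $D$.

\subsection{Results \& Analysis}

The first lemma turns a target that is hard to guess into a colour about which almost nothing is revealed. It is a form of the leftover hash lemma~\cite{ILL}.

\begin{lemma}\label{lem:colour}
For every finite $\Omega$, every $w$ and every $\eta\in(0,1)$ there is $\delta_0>0$ such that each $(q,\delta_0)$-private helper with $w$ slots has a colouring that is \emph{$(q,\eta)$-hiding}: conditioning on any colour of the target changes the joint law of the parts in any set of at most $q$ slots by at most $\eta$ in total variation.
\end{lemma}

\begin{definition}[Safe assignment]
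A set $P\subseteq[b]$ \emph{exposes} the old slot $s$ if $\pi(s,i)\in P$ for more than $q$ indices $i$. The assignment $\pi$ is \emph{$(q,k)$-safe} if every $P$ with $1\le|P|\le k$ exposes at most $|P|-1$ slots.
\end{definition}

\begin{lemma}\label{lem:safe}
If $bM(wk/b)^{q+1}\le1/2$, then a $(q,k)$-safe assignment $[M]\times[w]\to[b]$ exists.
\end{lemma}

\begin{lemma}\label{lem:privacy}
If the old sieve is $(j,\delta)$-private, $\phi$ is $(q,\eta)$-hiding and $\pi$ is $(q,j+1)$-safe, then the new sieve is $(j+1,\max\{1/Q,\delta+M\eta\})$-private.
\end{lemma}

In words, an observer who uses no added slot misses a letter of $a$. An observer who uses $u\ge1$ added slots learns at most $u-1$ old parts from them, and so has wasted an example.

\begin{lemma}\label{lem:patterns}
For every $\ell\ge1$,
\[
p_{\rm new}(\ell)\le p_{\rm old}(\ell)+2M^2\ell^4\,p_{\rm helper}(\lceil\ell/16\rceil)+(\ell+1)\exp(-\ell/32).
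\]
\end{lemma}

The coefficient of $p_{\rm old}$ is $1$. This is what allows many steps at a logarithmic cost in VC dimension.

\begin{proposition}\label{prop:amplify}
Let $(q,w,K,\gamma)$ be attainable, with $K\ge1$ and $0<\gamma\le1/2$. Let $k\ge2$ and $b\ge3$, and suppose that there is a $(q,k)$-safe assignment $[3+(k-2)b]\times[w]\to[b]$. Then
\[
\bigl(k,\ 3+(k-1)b,\ C_\gamma k^3b^2K,\ \gamma/32\bigr)
\]
is attainable, where $C_\gamma\ge1$ depends only on $\gamma$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. Start from a $(1,\delta/k)$-private sieve given by Lemma~\ref{lem:base} and perform $k-1$ steps. In a step with $M$ old slots, restrict the assignment to $[M]\times[w]$, which keeps it safe. Take $\eta=\delta/(kM)$ and $Q\ge k/\delta$. Choose a helper with parameters $(q,w,K,\gamma)$ that is private enough for Lemma~\ref{lem:colour}. By Lemma~\ref{lem:privacy}, the sieve is $(j,j\delta/k)$-private after $j-1$ steps. Since $M\le kb$ throughout, Lemma~\ref{lem:patterns} gives
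\[
p(\ell)\le K_02^{-\ell/2}+k\Bigl(2k^2b^2\ell^4K2^{-\gamma\ell/16}+(\ell+1)\exp(-\ell/32)\Bigr)\le C_\gamma k^3b^2K\,2^{-\gamma\ell/32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We apply Proposition~\ref{prop:amplify} three times.

\emph{Privacy two.} Use Lemma~\ref{lem:base} as helper, with $q=1$, $w=3$, $k=2$, $b=9$ and a bijection $\pi$. One added slot exposes nothing and two expose at most one slot, so $\pi$ is safe. Hence $(2,12,K_1,2^{-6})$ is attainable for a constant $K_1$.

\emph{Polynomially many slots.} Use this as helper, with $q=2$, $w=12$, any $k\ge2$ and $b=2\cdot12^3k^4$. For $M\le kb$ we have $bM(12k/b)^3\le12^3k^4/b=1/2$, so Lemma~\ref{lem:safe} applies. Hence privacy $k$ is attainable with at most $3456k^5$ slots, $K=k^{O(1)}$ and $\gamma=2^{-11}$.

\emph{Nearly quadratically many slots.} Use the last family as helper, with privacy $q=\lceil4\log k\rceil$ and $w\le3456q^5$ slots. Put $b=2wk$. For $M\le kb$ and large $k$,
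\[
bM(wk/b)^{q+1}\le4w^2k^3\,2^{-q-1}\le2w^2/k\le1/2.
\]
Hence privacy $k$ is attainable with at most $2wk^2=O(k^2\log^5k)$ slots, $K=k^{O(1)}$ and $\gamma=2^{-16}$. The finitely many smaller $k$ are covered by the second application. Finally, $p(\ell)<1$ whenever $\ell>(\log K)/\gamma$, so the VC dimension is $O(\log k)$.
\end{proof}

\section{Discussion}

On its training set, the output of a margin maximizer carries at most one bit per example~\cite{NRB}. We have shown that specifying any such vote can nevertheless take $\widetilde\Omega(\sqrt{dm})$ examples. Boosting compresses well because it settles for a moderate margin and uses a growing ensemble. Insisting on the maximal margin, or on a bounded ensemble, turns a logarithmic dependence on $m$ into a polynomial one. Since the reconstruction map was arbitrary, this applies to every method of choosing a training subset and to every protocol whose output is determined by the examples and bits exchanged.

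Two questions remain open. The first is the exact exponent in Corollary~\ref{cor:proper}, which lies between $1/2$ and $1$. Our construction cannot exceed $1/2$, because it takes about $k$ steps and, for a safe assignment to exist, most of them must add $\Omega(k)$ slots. The second is the conjecture of~\cite{FW}. Our datasets are easy for unrestricted models, so a lower bound for those needs a further idea.

\newpage
\section{Supplementary Material}

\subsection*{A. Proofs for the construction}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Fix an integer $n\ge\max\{2,1/\delta\}$. Let $\Omega$ consist of all tuples $(i;v_1,\dots,v_i;u_i,\dots,u_n)$ with entries in $[n]$. Draw $u,v\in[n]^n$ and $r\in[n]$ uniformly and independently, and put $h_i=(i;v_1,\dots,v_i;u_i,\dots,u_n)$. The target is $h_r$. The parts are
\[
\{h_i:i<r\},\qquad\{h_i:i>r\},\qquad\Omega\setminus\{h_1,\dots,h_n\}.
\]
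They are independent of $v_r$, of $u_r$ and of $r$, respectively. Each of these three variables is uniform on $[n]$ and is determined by the target. So the sieve is $(1,1/n)$-private.

Take $\ell$ columns, the $j$th coming from $(u^j,v^j,r^j)$. Whether $(i;v';u')$ lies in column $j$ is determined by three things: whether $v'$ is a prefix of $v^j$, whether $u'$ is a suffix of $u^j$, and the sign of $i-r^j$. As $v'$ varies, any two of the sets $\{j:v'\text{ is a prefix of }v^j\}$ are nested or disjoint, so there are at most $2\ell$ of them. The same holds for suffixes. There are at most $2\ell+1$ sign vectors. Hence $p(\ell)\le(2\ell+1)^32^{-\ell}\le K_02^{-\ell/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
Let $n=2^{|\Omega|}$ and colour the elements of $\Omega_0$ uniformly and independently. Fix a colour $\beta$ and a set $I$ of at most $q$ slots. Let $Y$ be the tuple of parts in $I$, and let $\mu_Y$ be the conditional law of the target given $Y$. Privacy gives $\E_Y\max_\omega\mu_Y(\omega)\le\delta_0$. For fixed $Y$, the variable $n\mu_Y(\phi^{-1}(\beta))$ has mean $1$ and variance at most $n\sum_\omega\mu_Y(\omega)^2\le n\max_\omega\mu_Y(\omega)$. By Cauchy--Schwarz,
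\[
\E_\phi\,\Delta_{I,\beta}\le\sqrt{n\delta_0},\qquad\text{where }\Delta_{I,\beta}=\E_Y\bigl|n\mu_Y(\phi^{-1}(\beta))-1\bigr|.
\]
Choose $\delta_0$ with $2^wn\sqrt{n\delta_0}\le\eta$. Summing over $I$ and $\beta$ shows that some $\phi$ has $\Delta_{I,\beta}\le\eta$ for all $I,\beta$.

For this $\phi$, the measure $y\mapsto n\Pr[Y=y\text{ and the target has colour }\beta]$ is within $\eta$ of the law of $Y$ in $\ell_1$. Its total mass is within $\eta<1$ of $1$, so $\beta$ has positive probability. Normalizing the measure moves it by at most $\eta$ in $\ell_1$ and gives the conditional law of $Y$. The $\ell_1$ distance between the two laws is thus at most $2\eta$, and their total variation distance is at most $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Choose the values of $\pi$ uniformly and independently. A fixed $P$ of size $u\le k$ exposes a fixed slot with probability at most $(wk/b)^{q+1}$, independently for different slots. The probability that some $P$ of size $u$ exposes $u$ slots is therefore at most $\bigl(bM(wk/b)^{q+1}\bigr)^u\le2^{-u}$. The sum over $1\le u\le k$ is less than $1$.
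\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Fix a set $I$ of old slots and a set $P$ of added slots, with $|I|+|P|\le j+1$.

Suppose that $P$ is empty. Condition on the old list and all helper lists. This fixes the admissible set $T=\{e_s:s\in I\}$ and leaves $a$ uniform. No $U'_s$ with $s\in I$ depends on $a_T$. So any guess of $(h^*,a)$ is correct with probability at most $1/Q$.

Suppose that $P$ is nonempty. Let $E$ consist of $I$ and the slots exposed by $P$. This set is not random, and $|E|\le|I|+|P|-1\le j$. Now $D$ is a function of $a$, the set $V_{s,i}$ is a function of $a$ and $W_{s,i}$, and $U'_s$ is a function of $a$ and $\omega_s$. The observed parts are therefore a function of
\begin{enumerate}
\item[(a)] the word $a$;
\item[(b)] the helper lists of the slots in $E$;
\item[(c)] for each $s\notin E$, the at most $q$ sets $W_{s,i}$ with $\pi(s,i)\in P$.
\end{enumerate}
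Given the old list, the helper lists are independent. Replace those with $s\notin E$ by independent unconditioned helper lists. As $\phi$ is hiding, this changes the joint law of the old list and (a)--(c) by at most $M\eta$ in total variation. After the replacement, (a)--(c) can be generated from $(U_s)_{s\in E}$ and independent randomness. The first component of the guess then equals $h^*$ with probability at most $\delta$. So the original guess is correct with probability at most $\delta+M\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
The argument adapts~\cite[Lemma 6]{HS}. Let $A_1,\dots,A_\ell$ be new columns. For each $i$, fix an outcome of the step from which $A_i$ arises, and let $a^i$ be its word. Complementing a column does not change the number of patterns, so we may assume that $A_i$ is disjoint from the set $D$ of its outcome. Then $A_i$ is a union of sets $U'_s$ and $V_{s,j}$, and possibly the target. Let $F_i$ consist of the names $e_s$ for the sets $U'_s$ in this union, and of the names in $\{s\}\times W_{s,j}$ for the sets $V_{s,j}$ in it. Two facts follow.
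\begin{enumerate}
\item[(1)] For $z\ne a^i$, we have $(h,z)\in A_i$ if and only if $(h,z)$ has a candidate with respect to $a^i$ and this candidate lies in $F_i$.
\item[(2)] For each $s$, the set $\{\omega:(s,\omega)\in F_i\}$ is a helper column.
\end{enumerate}

\emph{Pairs with a fixed word.} Fix $z$. We claim that $\{h:(h,z)\in A_i\}$ is an old column. For $z=a^i$ this is immediate. For $z\ne a^i$ it is, by (1), the set of $h$ rejected by some name in $N(z,a^i)\cap F_i$. This set of names is admissible, which proves the claim. So the pairs with a given word realize at most a fraction $p_{\rm old}(\ell)$ of all patterns.

\emph{Pairs with a frequent candidate.} For a name $e$, let $G_e(h,z)$ be the set of $i$ such that $z\ne a^i$ and $e$ is the candidate of $(h,z)$ with respect to $a^i$. Call $i$ and $i'$ \emph{$e$-equivalent} if $a^i_T=a^{i'}_T$ for all $T\not\ni e$. If $G_e(h,z)$ is nonempty, then $e$ rejects $h$ and
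\[
G_e(h,z)=\{i:a^i_T=z_T\text{ for all }T\not\ni e\}\setminus\{i:a^i=z\}.
\]
The first set on the right is an $e$-equivalence class. For each pair with $a^i\ne a^{i'}$, fix a $T$ at which the two words differ. The pair can be $e$-equivalent only if $e\in T$, which holds for at most $M$ names. So for all but $M\binom\ell2$ names, $e$-equivalence is equality of words. There are thus at most $1+M\binom\ell2\le M\ell^2$ equivalence relations, each with at most $\ell$ classes. The set $\{i:a^i=z\}$ takes at most $2\ell$ values. Altogether there are at most $2M\ell^4$ nonempty sets of the form $G_e(h,z)$.

Call $(h,z)$ \emph{concentrated} if $|G_e(h,z)|\ge\ell/16$ for some $e$. Fix the set $G=G_e(h,z)$ and the slot of $e$. By (1), the pattern of $(h,z)$ on $G$ is $(\mathbf 1\{e\in F_i\})_{i\in G}$. By (2), this is a pattern of the helper on $|G|$ fixed columns. Summing over $G$ and the slot, the concentrated pairs realize at most a fraction $2M^2\ell^4p_{\rm helper}(\lceil\ell/16\rceil)$ of all patterns.

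\emph{The other pairs.} Let $(h,z)$ not be concentrated. For $T\in\Tc$ put $J_T=\{i:a^i_T\ne z_T\}$. For $i\in J_T$ we have $N(z,a^i)\subseteq T$, so the only possible candidate is the name in $T$ that rejects $h$, if there is one. By (1),
\begin{equation}\label{eq:few}
\text{the pattern of $(h,z)$ has fewer than $\ell/16$ ones on $J_T$.}\tag{$*$}
\end{equation}

Suppose first that for some $T$ no letter occurs more than $3\ell/4$ times among $a^1_T,\dots,a^\ell_T$. Fix such a $T$. Then $|J_T|\ge\ell/4$ for every $z$, and $J_T$ takes at most $\ell+1$ values. By \eqref{eq:few}, fewer than a quarter of the bits on $J_T$ are ones. By Hoeffding's inequality, for each value of $J_T$ the fraction of such patterns is at most $\exp(-|J_T|/8)$. The total is at most $(\ell+1)\exp(-\ell/32)$.

Otherwise, each $T$ has a letter $\bar a_T$ that occurs more than $3\ell/4$ times. The pairs with $z=\bar a$ contribute at most $p_{\rm old}(\ell)$. If $z\ne\bar a$, then $|J_T|>3\ell/4$ for some $T$. By \eqref{eq:few}, the whole pattern then has fewer than $\ell/4+\ell/16$ ones. The fraction of such patterns is at most $\exp(-9\ell/128)\le\exp(-\ell/32)$. Adding the contributions proves the lemma in both cases.
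\end{proof}

\subsection*{B. Proofs of the compression bounds}

In the lower bounds, a \emph{recipe} is a sequence of at most $t$ positions of the dataset together with a string of $B$ bits. Every message arises from a recipe, and a dataset of at most $m$ examples has at most $2^B(m+1)^t$ recipes.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We use the $\varepsilon$-net theorem~\cite{BEHW}. For $0<\theta\le1/2$ there is $N_\theta=O((d/\theta)\log(2/\theta))$ with the following property. For every distribution on a realizable dataset there is a sequence of $N_\theta$ of its examples such that every $h\in\Hc$ consistent with the sequence has error at most $\theta$.

Associate with each realizable sequence a fixed consistent member of $\Hc$. The uniform distribution and $\theta=\varepsilon/2$ give (i). By the minimax theorem, there is also a random sequence of $N_\theta$ examples whose classifier errs on each example of the dataset with probability at most $\theta$. We draw several such sequences independently and send their concatenation.

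For (ii), take $\theta=1/8$ and $\lceil32\ln(2m)\rceil$ sequences. By Hoeffding's inequality, more than a quarter of the classifiers err on a given example with probability at most $1/(2m)$. For (iii), take $\theta=m^{-1/s}/5$ and $2s-1$ sequences. At least $s$ classifiers err on a given example with probability at most $4^s\theta^s<1/m$. In both cases a union bound shows that some draw works, and the message has the stated length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $C$ be the constant of Theorem~\ref{thm:sieve}, and put
\[
L=\log(1/\varepsilon),\qquad k=\bigl\lfloor(2C\varepsilon L^5)^{-1/2}\bigr\rfloor,\qquad r=\lfloor d/(CL)\rfloor.
\]
If $c$ is small enough, then $2\le k\le1/\varepsilon$, $r\ge1$ and $t\le rk/2$. Let $R=2^B(d/\varepsilon+1)^t$ and $\delta=1/(200rR)$. Theorem~\ref{thm:sieve} gives a $(k,\delta)$-private sieve on some $\Omega$, with $M\le1/(2\varepsilon)$ slots and VC dimension at most $CL$.

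Take $r$ copies of its feature space. The classifier $(h_1,\dots,h_r)\in\Omega^r$ acts as $h_j$ on copy $j$. A shattered set has at most $CL$ points in each copy, so this class has VC dimension at most $d$. Draw an independent list for each copy, and let $\Sc$ be the concatenation of the $r$ datasets. It is realizable and has $rM\le d/\varepsilon$ examples.

Fix a reconstruction map, with a representation of each of its votes as a convex combination, and fix a recipe. Call copy $j$ \emph{light} if the recipe has at most $k$ positions in it. Since $t\le rk/2$, more than $r/2$ copies are light. Let $\lambda_j$ be the weight that the reconstructed vote gives to classifiers whose $j$th component is the target of copy $j$. For a light copy we can guess that target as follows: simulate the other copies, reconstruct the vote, and draw a classifier according to its weights. Privacy gives $\E\lambda_j\le\delta$, so $\Pr[\lambda_j\ge1/2]\le2\delta$.

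With probability at least $1-2\delta rR=0.99$, we therefore have $\lambda_j<1/2$ for every recipe and all its light copies. A classifier whose $j$th component is not the target errs on one example of copy $j$. So for every recipe, the weighted average number of errors of the classifiers in the vote exceeds $r/4$. The average margin is then less than
\[
1-2\cdot\frac{r/4}{rM}=1-\frac1{2M}\le1-\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:voters}]
For the upper bound, apply Proposition~\ref{prop:upper}(iii) with $s=\lceil4\log m/\log t\rceil$. Since $t\le m$, we have $2s-1\le9\log m/\log t$. Also $m^{1/s}\le t^{1/4}$ and $s=O(\log m)$. The number of examples is $O(t^{1/4}d\log m)=O(t^{3/4})$, which is at most $t$ for large $t_0$.

For the lower bound, fix $B$ and let $1\le n\le\log m/(5\log t)$. Then $n\le t$. Apply Theorem~\ref{thm:sieve} with $k=t^2$ and $\delta<1/(n2^B(m+1)^t)$. For small $c$ and large $t_0$, the VC dimension is at most $2C\log t\le d$, and the number $M$ of slots satisfies $M+1\le t^5$. From a random list form the dataset consisting of $(\Omega,+1)$ and
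\[
(U_{s_1}\cup\dots\cup U_{s_n},\,-1)\qquad\text{for all }(s_1,\dots,s_n)\in[M]^n.
\]
The target is consistent with it, and it has $M^n+1\le t^{5n}\le m$ examples.

Fix a reconstruction map whose models use $n$ base classifiers, with a representation $g(h_1,\dots,h_n)$ of each model. The message given by a fixed recipe depends on the parts in at most $nt\le k$ fixed slots. So each $h_i$ equals the target with probability at most $\delta$. By the choice of $\delta$, there is a possible list for which this happens for no recipe and no $i$.

Take this list and any message. Each $h_i$ lies in some part $U_{s_i}$. All of $h_1,\dots,h_n$ therefore output $+1$ on $U_{s_1}\cup\dots\cup U_{s_n}$, and they all output $+1$ on $\Omega$. Whatever $g$ is, the model makes the same prediction on these two points. Their labels differ, so the model is not consistent with the dataset.
\end{proof}

\end{document}
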